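# Rank-One Acceleration: Removal of Breakdown and Singular Value Bounds for the Residual

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The method of Eirola and Nevanlinna solves $Ax=b$ while correcting an approximate inverse $H_k$ by rank-one terms. It is known to terminate if every $H_k$ is nonsingular. We remove this hypothesis: after one vector is rescaled, the method reaches the solution, in exact arithmetic, for all nonsingular $A$ and $H_0$. We then bound every residual, independently of the dimension, by the singular values $\sigma_j$ of $I-AH_0$. In particular, let $\sigma_j\le\tau_j$, where $\tau_j$ is nonincreasing and $j^\alpha\tau_j$ is nondecreasing for some $\alpha>0$. Then $|r_k|\le(C\tau_k^2)^k|r_0|$, where $C$ depends only on $\alpha$ and the norms of $(AH_0)^{\pm1}$. For $\tau_1\le1/2$ this is optimal up to the value of $C$, even for $2k$ steps of GMRES.

## 1. DERIVATION OF A RESCALED SCHEME

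This note strengthens the termination theorem of Eirola and Nevanlinna [3, Theorem 2.1] in two ways. Its nonsingularity hypothesis is removed, and its conclusion is extended to an estimate of every residual.

Throughout, $A$ and $H_0$ are nonsingular $n\times n$ matrices, real or complex, and arithmetic is exact. The Euclidean norm and the induced matrix norm are written $|\cdot|$. Put

$$r_k=b-Ax_k,\qquad E_k=I-AH_k,\qquad E=E_0,\qquad B=AH_0=I-E.$$

A step of the method of [3] is

$$\tilde u_k=H_kE_kr_k,\qquad H_{k+1}=H_k+\frac{\tilde u_k(A\tilde u_k)^*E_k}{|A\tilde u_k|^2},\qquad x_{k+1}=x_k+H_{k+1}r_k. \tag{1.1}$$

If $E_kr_k=0$, the update is skipped and $r_{k+1}=0$. By [3, Theorem 2.1], the singular values of $E_k$ do not increase and the solution is found within $n$ steps, provided no $H_k$ is singular. This proviso holds if $B+B^*$ is positive definite [3, Theorem 2.3], but it can fail otherwise.

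The update in (1.1) depends only on the direction of $\tilde u_k=(I-H_kA)H_kr_k$. We shall show that $H_kr_k=\theta_kw_k$, where the scalar $\theta_k$ is a nonzero multiple of $\det H_k$ and the vectors $w_k$ obey a recurrence of their own. Keeping the two factors apart gives the following algorithm.

1. Given $x_0$ and $H_0$, put $w_0=H_0r_0$, $\theta_0=1$, $k=0$.
2. Put $z_k=(I-H_kA)w_k$ and $h_k=|Az_k|$. If $h_k=0$, put $x_{k+1}=x_k+\theta_kw_k$ and stop.
3. Put
$$\begin{aligned}
u_k&=z_k/h_k,\qquad c_k=Au_k, & H_{k+1}&=H_k+u_kc_k^*E_k,\\
\theta_{k+1}&=c_k^*(r_k-\theta_kAw_k), & x_{k+1}&=x_k+\theta_kw_k+\theta_{k+1}u_k,\\
w_{k+1}&=(I-H_{k+1}A)u_k.
\end{aligned}$$
4. Increase $k$ by one and go to step 2.

Section 2 shows that this algorithm always finds the solution, and that it reproduces (1.1) as long as the $H_k$ are nonsingular. The estimates of Section 3 therefore also hold for (1.1) whenever its iterates are defined.

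Vuik and van der Vorst [10] compared (1.1) with GMRES. They observed that $x_k$ lies in the search space of $2k$ GMRES steps, which bounds $|r_k|$ from below. The related method GMRESR [9] escapes breakdown by switching to a step that uses $A^*$. Yang and Gallivan [11] placed (1.1) in a family parallel to Broyden's methods. For the latter, Gay [4] proved termination in $2n$ steps, and Frobenius norm arguments give bounds of the form $(C/\sqrt k)^k$; see [2, 5].

The estimate closest to ours is Moret's bound for GMRES [7], extended in [1]:

$$|r_k^{\rm GMRES}|\le\beta_k\,\sigma_1\cdots\sigma_k\,|r_0|,\qquad \sigma_j:=\sigma_j(E),\quad \beta_k:=\prod_{j=1}^k\sigma_j(B^{-1}). \tag{1.2}$$

Here singular values are in decreasing order, and $\sigma_j=0$ for $j>n$. In $k$ steps, (1.1) raises the degree of the residual polynomial to $2k$, but it makes only $k$ updates and does not minimize the residual over the Krylov space. It is therefore not clear that it should gain $2k$ small factors. Theorem 3.1 shows that it does. We know of no earlier estimate of this kind for (1.1). Two ideas in the proof are borrowed: bounding a triangular determinant by singular values, from [7], and obtaining rates from the growth of analytic functions of $I-\lambda E$, from Nevanlinna [8].

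## 2. BASIC PROPERTIES

From now on the iterates are those of the rescaled algorithm. Put

$$a_k=Aw_k,\qquad Q_k=I-\sum_{i<k}c_ic_i^*.$$

The *compression* of a matrix to a subspace is its restriction followed by the orthogonal projection onto that subspace. Let $B_k$ be the compression of $B$ to the range of $Q_k$. We write $\operatorname{adj}$ for the adjugate; an empty determinant or product equals one. Once the solution has been reached, all later residuals are taken to be zero.

THEOREM 2.1. *Let $A$ and $H_0$ be nonsingular and $x_0$ arbitrary. After any number $k\ge0$ of updates the following hold.*

(a) *The vectors $c_0,\dots,c_{k-1}$ are orthonormal, $E_k=Q_kE$, and*
$$a_0=Br_0,\qquad Q_jEa_j=h_jc_j,\qquad a_{j+1}=Q_{j+1}Ec_j\qquad(0\le j<k). \tag{2.1}$$

(b) *Each update has strictly decreased the Frobenius norm of $E_j$ and has increased none of its singular values.*

(c) *One has $\det(AH_k)=\det B_k$, $H_kr_k=\theta_kw_k$, and*
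$$r_k=\frac{h_0\cdots h_{k-1}}{\det B}\operatorname{adj}(B_k)\,a_k,\qquad \theta_k=\frac{h_0\cdots h_{k-1}}{\det B}\det B_k. \tag{2.2}$$

(d) *If $h_k=0$, then $r_{k+1}=0$. Otherwise $r_{k+1}=E_{k+1}r_k=E_{k+1}E_kr_k$. If $H_k$ is nonsingular, the step from $(x_k,H_k)$ is that of* (1.1).

(e) *The solution is reached within $\max(1,d)$ steps, where*
$$d=\dim\operatorname{span}\{Er_0,E^2r_0,\dots\}\le\operatorname{rank}E\le n.$$

*Proof.* Parts (a) and (b) go as in [3].

(a): We use induction. Since $Az_k=E_ka_k=Q_kEa_k$, the unit vector $c_k$ lies in the range of $Q_k$. Hence $E_{k+1}=(I-c_kc_k^*)E_k=Q_{k+1}E$. Finally $a_{k+1}=E_{k+1}c_k$.

(b): We have $E_{j+1}^*E_{j+1}=E_j^*E_j-E_j^*c_jc_j^*E_j$. The last term is nonzero because $c_j^*E_ja_j=h_j>0$.

(c): The matrix $AH_k=I-Q_kE$ acts as $B_k$ on the range of $Q_k$, and as the identity modulo that range. Thus $\det(AH_k)=\det B_k$.

Put $\pi_k=h_0\cdots h_{k-1}/\det B$. For $k=0$, (2.2) says that $r_0=B^{-1}a_0$ and $\theta_0=1$. Assume (2.2) for some $k$. Then $AH_kr_k=B_kr_k=\theta_ka_k$, so $H_kr_k=\theta_kw_k$. On the range of $Q_k$ the matrix $E_k$ equals $I-B_k$ and commutes with $\operatorname{adj}(B_k)$. Therefore

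$$r_k-\theta_ka_k=E_kr_k=\pi_k\operatorname{adj}(B_k)E_ka_k. \tag{2.3}$$

If $h_k>0$, the right side is $\pi_{k+1}\operatorname{adj}(B_k)c_k$. Split the range of $Q_k$ into the span of $c_k$ and the range of $Q_{k+1}$. By (2.1) and the cofactor formula,

$$B_k=\begin{pmatrix}*&*\\-a_{k+1}&B_{k+1}\end{pmatrix},\qquad \operatorname{adj}(B_k)c_k=\det(B_{k+1})\,c_k+\operatorname{adj}(B_{k+1})\,a_{k+1}.$$

This formula is a polynomial identity in the entries, so no invertibility is needed. By step 3, $\theta_{k+1}$ is the coefficient of $c_k$ in (2.3), and $r_{k+1}$ is the remaining part. This proves (2.2) for $k+1$.

(d): If $h_k=0$, then $E_ka_k=0$, and (2.3) gives $r_{k+1}=0$. Otherwise $H_{k+1}r_k=\theta_kw_k+\theta_{k+1}u_k$, so that $x_{k+1}=x_k+H_{k+1}r_k$ and $r_{k+1}=E_{k+1}r_k$. Also
$$E_{k+1}(r_k-E_kr_k)=\theta_kE_{k+1}a_k=0.$$
Finally $\tilde u_k=\theta_kz_k$, and by (c) we have $\theta_k\ne0$ exactly when $H_k$ is nonsingular.

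(e): The space $\mathcal K=\operatorname{span}\{Er_0,E^2r_0,\dots\}$ is invariant under $E$. By (2.1), (d) and induction, it contains all $c_j$ and all $Er_j$. If $d=0$, then $h_0=0$ and $r_1=0$. If $h_j=0$ for some $j<d$, then $r_{j+1}=0$. In the remaining case $c_0,\dots,c_{d-1}$ span $\mathcal K$, and $r_d=Q_dEr_{d-1}=0$. ∎

For an example, let $A$ be the rotation of $\mathbf R^2$ through a right angle, and let $H_0=I$. For every real $r_0\neq0$ we get $B_1=0$. Hence $r_1=Er_0\ne0$ and $H_1r_1=0$, and (1.1) cannot proceed. Omitting the updates that would make $H_k$ singular, as suggested in [3], leaves the iteration $r\mapsto Er$, which diverges because $|Er|=\sqrt2|r|$. The rescaled algorithm finishes in two steps.

## 3. THE RATE OF CONVERGENCE

Fix any $\alpha>0$ and define

$$\mu_m=\max_{1\le j\le m}(j/m)^\alpha\sigma_j.$$

Then $\mu_m\ge\sigma_m$, the sequence $\mu_m$ is nonincreasing, and $m^\alpha\mu_m$ is nondecreasing. If $j^\alpha\sigma_j$ is nondecreasing for $j\le m$, then $\mu_m=\sigma_m$.

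THEOREM 3.1. *Let $A$ and $H_0$ be nonsingular, $x_0$ arbitrary, and $\alpha>0$. For $1\le k<n$,*

$$|r_k|\le\beta_{k+1}\,\sigma_1\cdots\sigma_{k+1}\;\nu_{k-1}^{\,k-1}\;|Br_0|, \tag{3.1}$$

*where $\nu_0=1$ and*

$$\nu_m=\min\left\{\Big(\frac1m\sum_{j=1}^m\sigma_j^2\Big)^{1/2},\ 176^{1+\alpha}\mu_m\right\}\qquad(m\ge1).$$

The right side of (3.1) vanishes for $k\ge\operatorname{rank}E$, so the estimate also accounts for termination. The factor $\beta_k$ is the one in (1.2). It is at most $|B^{-1}|^k$. Since $B^{-1}=I+B^{-1}E$, it is also at most $\exp(|B^{-1}|\sum_{j\le k}\sigma_j)$.

The first entry of the minimum is easy to obtain, but it is never below $\sigma_1/\sqrt m$. The second can follow any power rate of decay, and most of the proof is devoted to it.

*Proof.* Recall that $|y_1\wedge\dots\wedge y_s|$ is the volume spanned by $y_1,\dots,y_s$. If the list is split in two, the volume is at most the product of the two volumes. For any matrix $G$,

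$$|Gy_1\wedge\dots\wedge Gy_s|\le\sigma_1(G)\cdots\sigma_s(G)\,|y_1\wedge\dots\wedge y_s|. \tag{3.2}$$

If $G$ is invertible on a space of dimension $N$, then (3.2) for $G^{-1}$ gives

$$|\det G|\,|y_1\wedge\dots\wedge y_s|\le\sigma_1(G)\cdots\sigma_{N-s}(G)\,|Gy_1\wedge\dots\wedge Gy_s|. \tag{3.3}$$

We may assume $h_0,\dots,h_{k-1}>0$, since otherwise $r_k=0$. In particular $E\ne0$, and all $\mu_j$ are positive. Compression does not increase singular values, so

$$|\operatorname{adj}B_k|\le\sigma_1(B)\cdots\sigma_{n-k-1}(B)=\beta_{k+1}|\det B|.$$

By (2.1) and Gram–Schmidt orthogonalization,

$$h_0\cdots h_{k-1}|a_k|=|Ea_0\wedge\dots\wedge Ea_{k-1}\wedge Ec_{k-1}|.$$

Put $m=k-1$. Inserting these two relations in (2.2) and using (3.2), we get

$$|r_k|\le\beta_{k+1}\,\sigma_1\cdots\sigma_{k+1}\,|a_1\wedge\dots\wedge a_m|\,|Br_0|. \tag{3.4}$$

It remains to show that $|a_1\wedge\dots\wedge a_m|\le\nu_m^m$ for $m\ge1$. We have $|a_j|\le|Ec_{j-1}|$, and orthonormality gives $\sum_{j=1}^m|Ec_{j-1}|^2\le\sum_{j=1}^m\sigma_j^2$. The inequality of the arithmetic and geometric means now yields the first entry of the minimum.

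For the second entry we work over $\mathbf C$ and introduce

$$y_t=y_t(\lambda)=c_{t-1}+\lambda a_t\qquad(1\le t\le m).$$

By (2.1) the terms linear in $\lambda$ cancel in $Q_t(I-\lambda E)y_t$, and therefore

$$(I-\lambda E)y_t\in-\lambda^2h_tc_t+\operatorname{span}\{c_0,\dots,c_{t-1}\}. \tag{3.5}$$

For a radius $R>0$ and $0\le i\le j\le m$ put

$$\Omega_{ij}=y_{i+1}\wedge\dots\wedge y_j,\qquad \omega_{ij}=\max_{|\lambda|=R}|\Omega_{ij}(\lambda)|,$$

$$p_j=R^{2j}h_1\cdots h_j,\qquad M_\ell=\prod_{s=1}^{2\ell}(1+R\sigma_s),$$

with $\Omega_{ii}=1$ and $p_0=1$. The first lemma bounds the volume for an interval of indices by a *sum* of the volumes for its two parts.

LEMMA 1. *Let $0\le i<s\le j\le m$ and $\ell=j-i$. For every $R>0$,*

$$\omega_{ij}\le2^\ell M_\ell\Big(\omega_{sj}+\frac{p_j}{p_{s-1}}\,\omega_{i,s-1}\Big).$$

*Proof.* The space $V=\operatorname{span}\{c_i,\dots,c_j,a_{i+1},\dots,a_j\}$ has dimension at most $2\ell+1$ and is orthogonal to $c_0,\dots,c_{i-1}$. Let $W=\operatorname{span}\{c_i,\dots,c_{s-1}\}$, and let $V'$ be the orthogonal complement of $W$ in $V$. Let $G$ and $G'$ be the compressions of $I-\lambda E$ to $V$ and $V'$. Then $\Delta(\lambda)=\det G'$ is a polynomial with $\Delta(0)=1$.

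Take $|\lambda|=R$ with $G$ and $G'$ invertible; this excludes finitely many points. The $t$th singular values of both matrices are at most $1+R\sigma_t$. Put

$$f=(G')^{-1}c_s\in V',\qquad y_s'=y_s+\lambda^2h_sf,\qquad \Phi=\Omega_{i,s-1}\wedge y_s'.$$

Then

$$\Omega_{ij}=\Phi\wedge\Omega_{sj}-\lambda^2h_s\,\Omega_{i,s-1}\wedge f\wedge\Omega_{sj}. \tag{3.6}$$

We first bound $\Phi$. Since $Gf\in c_s+W$, (3.5) shows that $G$ maps $y_{i+1},\dots,y_{s-1},y_s'$ into $W$. Choose an orthonormal basis of $V'$, and take coordinates in $V$ with respect to $c_i,\dots,c_{s-1}$ followed by this basis. Let $Y$ be the matrix whose columns are $y_{i+1},\dots,y_{s-1},y_s'$ followed by the same basis of $V'$. Then $Y$ is unit lower triangular, and $GY$ is block upper triangular with second diagonal block $G'$. Hence

$$|\det G|=|Gy_{i+1}\wedge\dots\wedge Gy_{s-1}\wedge Gy_s'|\,|\Delta|,$$

and (3.3) gives $|\Delta|\,|\Phi|\le M_\ell$.

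Next we bound $f\wedge\Omega_{sj}$. For $s<t\le j$ we have $y_t\in V'$, and by (3.5)

$$G'y_t\in-\lambda^2h_tc_t+\operatorname{span}\{c_s,\dots,c_{t-1}\}.$$

Since $G'f=c_s$, the vectors $G'f,G'y_{s+1},\dots,G'y_j$ span the volume $p_j/p_s$. Applying (3.3) to $G'$ gives $|\Delta|\,|f\wedge\Omega_{sj}|\le M_\ell\,p_j/p_s$.

Now (3.6) and $R^2h_s=p_s/p_{s-1}$ imply

$$|\Delta(\lambda)\Omega_{ij}(\lambda)|\le M_\ell\Big(\omega_{sj}+\frac{p_j}{p_{s-1}}\,\omega_{i,s-1}\Big). \tag{3.7}$$

By continuity this holds on the whole circle.

We remove $\Delta$ by Mahler's argument [6]. For a scalar polynomial $\varphi=\gamma\prod(\lambda-\lambda_t)$, the geometric mean of $|\varphi|$ on the circle is $\mathfrak M(\varphi)=|\gamma|\prod\max(R,|\lambda_t|)$, by Jensen's formula. Thus $\mathfrak M$ is multiplicative and $\mathfrak M(\Delta)\ge|\Delta(0)|=1$. If $\deg\varphi\le\ell$, it follows that

$$\max_{|\lambda|=R}|\varphi|\le2^\ell\,\mathfrak M(\varphi)\le2^\ell\,\mathfrak M(\Delta\varphi)\le2^\ell\max_{|\lambda|=R}|\Delta\varphi|.$$

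Apply this to the component of $\Omega_{ij}(\lambda)$ along an arbitrary fixed unit vector, and use (3.7). ∎

Put $K=16\cdot8^\alpha$. Repeated bisection gives the next estimate.

LEMMA 2. *Let $0\le i<j\le m$, $\ell=j-i$ and $R=1/(K\mu_\ell)$. Then*

$$R^\ell\,|a_{i+1}\wedge\dots\wedge a_j|\le(11e^\alpha)^\ell\max_{i\le t\le j}\frac{p_j}{p_t}.$$

*Proof.* Keep $R$ fixed. Define $\Gamma_0=1$ and $\Gamma_t=2^{t+1}M_t\Gamma_{\lfloor t/2\rfloor}$ for $t\ge1$; this sequence is nondecreasing. For every interval of indices,

$$\omega_{i'j'}\le\Gamma_{j'-i'}\max_{i'\le t\le j'}p_{j'}/p_t.$$

This follows by induction on $j'-i'$ from Lemma 1 with $s=i'+\lceil(j'-i')/2\rceil$. Indeed, both parts have length at most $\lfloor(j'-i')/2\rfloor$, and in the second term $(p_{j'}/p_{s-1})(p_{s-1}/p_t)=p_{j'}/p_t$.

The coefficient of $\lambda^\ell$ in $\Omega_{ij}$ is $a_{i+1}\wedge\dots\wedge a_j$. By Cauchy's estimate it is therefore enough to prove $\Gamma_\ell\le(11e^\alpha)^\ell$.

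We have $\Gamma_\ell=\prod_r2^{t_r+1}M_{t_r}$, where $t_r=\lfloor\ell/2^r\rfloor$ and the product is over those $r\ge0$ with $t_r\ge1$. There are at most $\ell$ such $r$, and $\sum t_r\le2\ell$. For all $s\ge1$ we have $\sigma_s\le\mu_\ell\max(1,\ell/s)^\alpha$, so

$$1+R\sigma_s\le\tfrac{17}{16}\max\big(1,\ell/(8s)\big)^\alpha.$$

The index $s$ occurs in $M_{t_r}$ only if $2^r\le2\ell/s$. For $s\le\ell/8$ this allows at most $\log_2(4\ell/s)$ values of $r$. Consequently

$$\log\Gamma_\ell\le3\ell\log2+4\ell\log\tfrac{17}{16}+\alpha\sum_{1\le s\le\ell/8}\log\frac{\ell}{8s}\,\log_2\frac{4\ell}{s}.$$

The summand decreases in $s$. Hence the sum is at most the integral over $0<s<\ell/8$, which is $(\ell/8)(5+2/\log2)<\ell$. Since $8(17/16)^4<11$, the claim follows. ∎

The bound in Lemma 2 still contains the numbers $h_t$. They are in turn controlled by the volume on its left side, and this lets us close the argument.

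LEMMA 3. *For $0\le i\le j\le m$,*

$$h_{i+1}\cdots h_j\le\prod_{s=1}^{j-i}(K\mu_s)^2.$$

*Proof.* We use induction on $\ell=j-i$, the case $\ell=0$ being trivial. Let $\ell\ge1$ and $R=1/(K\mu_\ell)$. By (2.1) the matrix $(c_s^*Ea_t)_{i<s,t\le j}$ is upper triangular with diagonal $h_{i+1},\dots,h_j$. Its determinant is at most the volume spanned by the $Ea_t$, so (3.2) gives

$$h_{i+1}\cdots h_j\le\sigma_1\cdots\sigma_\ell\,|a_{i+1}\wedge\dots\wedge a_j|.$$

Moreover $\sigma_1\cdots\sigma_\ell\le\mu_\ell^\ell(\ell^\ell/\ell!)^\alpha\le(e^\alpha\mu_\ell)^\ell$. Multiplying by $R^{2\ell}$ and using Lemma 2, we obtain

$$\frac{p_j}{p_i}\le\Big(\frac{11e^{2\alpha}}{K}\Big)^\ell\max_{i\le t\le j}\frac{p_j}{p_t}<\max_{i\le t\le j}\frac{p_j}{p_t},$$

because $e^2<8$. Hence $p_t<p_i$ for some $t$ with $i<t\le j$. As $\mu_s$ is nonincreasing, this gives

$$h_{i+1}\cdots h_t<(K\mu_\ell)^{2(t-i)}\le\prod_{s=j-t+1}^{\ell}(K\mu_s)^2.$$

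Multiply by the induction hypothesis for $h_{t+1}\cdots h_j$. ∎

To finish the proof of the theorem, take $R=1/(K\mu_m)$. By Lemma 3 and $\mu_s\le(m/s)^\alpha\mu_m$ for $s\le m$,

$$\frac{p_m}{p_t}\le\prod_{s=1}^{m-t}\Big(\frac{\mu_s}{\mu_m}\Big)^2\le\Big(\frac{m^m}{m!}\Big)^{2\alpha}\le e^{2\alpha m}\qquad(0\le t\le m).$$

Lemma 2 with $i=0$ and $j=m$ now gives

$$|a_1\wedge\dots\wedge a_m|\le(11Ke^{3\alpha}\mu_m)^m=\big(176\,(8e^3)^\alpha\mu_m\big)^m.$$

Since $8e^3<176$, (3.1) follows from (3.4). ∎

COROLLARY 3.1. *Let $\sigma_j\le\tau_j$ for all $j$, where $\tau_j>0$ is nonincreasing and $j^\alpha\tau_j$ is nondecreasing for some $\alpha>0$. Then for $1\le k<n$*

$$|r_k|\le\beta_{k+1}\big(480^{1+\alpha}\,\tau_k^2\big)^k\,|Br_0|. \tag{3.8}$$

*In particular, for every $0<p<\infty$, with $|E|_p=(\sum_j\sigma_j^p)^{1/p}$,*

$$|r_k|\le\beta_{k+1}\left(\frac{480^{1+1/p}\,|E|_p^2}{k^{2/p}}\right)^{k}|Br_0|.$$

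*Proof.* We have $\sigma_1\cdots\sigma_{k+1}\le(k^k/k!)^\alpha\tau_k^{k+1}\le e^{\alpha(k-1)}\tau_k^{k+1}$. For $k\ge2$ also $\mu_{k-1}^{k-1}\le\tau_{k-1}^{k-1}\le e^\alpha\tau_k^{k-1}$. Insert these in (3.1) and use $176e<480$. The last assertion is trivial if $E=0$; otherwise take $\alpha=1/p$ and $\tau_j=|E|_p\,j^{-1/p}$. ∎

In [3, Corollary 2.1] a continuity argument treats the case where $E$ is close to a matrix of rank $q$. Here we obtain an explicit bound, in which the exponent of the perturbation is $(2-o(1))k$ as $k/q\to\infty$.

COROLLARY 3.2. *Let $\sigma_{q+1}\le\eta\sigma_1$, where $q\ge1$ and $0<\eta<1$. For $q+1<k<n$,*

$$|r_k|\le\beta_{k+1}\,176^{k-1}\sigma_1^{2k}\,\eta^{\,2k-q-\delta(k-1)}\,|Br_0|,\qquad \delta=\frac{\log176}{\log((k-1)/q)}.$$

*Proof.* Choose $\alpha$ so that $(q/(k-1))^\alpha=\eta$. Then $\mu_{k-1}\le\eta\sigma_1$ and $176^\alpha=\eta^{-\delta}$. Also $\sigma_1\cdots\sigma_{k+1}\le\sigma_1^{k+1}\eta^{k+1-q}$. Now apply (3.1). ∎

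We turn to sharpness. Let $\mathcal K_j=\operatorname{span}\{r_0,Br_0,\dots,B^{j-1}r_0\}$. Induction on steps 2 and 3 shows that $w_k\in H_0\mathcal K_{2k+1}$ and $u_k\in H_0\mathcal K_{2k+2}$. Hence $x_k\in x_0+H_0\mathcal K_{2k}$, as in [10]. The standard example of a weighted shift gives a lower bound on this whole space.

PROPOSITION 3.1. *Let $\tau_j$ be a sequence as in Corollary 3.1, with $\tau_1\le1/2$. For every $k\ge1$ there is a problem with $\sigma_j\le\tau_j$ for all $j$ and $r_0\ne0$ such that*

$$|b-Ax|\ge\big(2^{-1-2\alpha}\tau_k^2\big)^k|r_0|\qquad\text{for all }x\in x_0+H_0\mathcal K_{2k}.$$

*Proof.* Let $n=2k+1$, $H_0=I$, $A=I-E$ and $r_0=e_1$, where $Ee_j=\tau_je_{j+1}$ for $j<n$ and $Ee_n=0$. Then $b-Ax=\sum_{i=0}^{2k}\gamma_iE^ie_1$ with $\sum\gamma_i=1$. The vectors $E^ie_1$ in this sum are orthogonal and have length at least $\tau_{2k}^{2k}$. Thus $|b-Ax|\ge\tau_{2k}^{2k}/\sqrt{2k+1}$. Finally $\tau_{2k}\ge2^{-\alpha}\tau_k$ and $\sqrt{2k+1}\le2^k$. ∎

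When $\tau_1\le1/2$, we have $|B|\le3/2$ and $\beta_{k+1}\le2^{k+1}$, and no $H_k$ is singular because $|E_k|\le1/2$. Consider the supremum of $(|r_k|/|r_0|)^{1/k}$ over all problems, of any dimension, with $\sigma_j\le\tau_j$. By (3.8) and Proposition 3.1 it lies between two multiples of $\tau_k^2$, with constants depending only on $\alpha$. On these classes, $k$ steps of (1.1) have the same worst-case order as $2k$ steps of GMRES.

One might hope that the factor $\nu_{k-1}^{k-1}$ in (3.1) could simply be $\sigma_1\cdots\sigma_{k-1}$. This is false.

PROPOSITION 3.2. *For $n=6$ there is no constant $C$ such that*

$$|r_4|\le C\beta_5\,(\sigma_1\cdots\sigma_5)(\sigma_1\sigma_2\sigma_3)\,|Br_0|$$

*holds for all problems.*

*Proof.* Take an orthonormal basis $g,e_0,e_1,e_2,e_3,f$. Let $H_0=I$ and $A=I-E$, where

$$\begin{aligned}
Eg&=\varepsilon e_0, & Ee_0&=Ee_2=e_1+f, & Ee_1&=\varepsilon(e_1-e_2-e_3),\\
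Ef&=\varepsilon(e_2+e_3), & Ee_3&=-e_1-f+\varepsilon e_2.
\end{aligned}$$

At $\varepsilon=0$ the matrix $E$ has rank one and $E^2=0$. As $\varepsilon\downarrow0$, therefore, $\det B\to1$, $\beta_5$ and $\sigma_1$ stay bounded, and $\sigma_j=O(\varepsilon)$ for $j\ge2$. With $Br_0=g$ the proposed bound is $O(\varepsilon^6)$. On the other hand, (2.1) gives

| $j$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $a_j$ | $g$ | $e_1+f$ | $-\varepsilon(e_2+e_3)$ | $-f$ |
| $h_j$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon^2$ | $\varepsilon$ |
| $c_j$ | $e_0$ | $e_1$ | $-e_2$ | $-e_3$ |

and $a_4=f$. Since $B_4$ is the identity on $\operatorname{span}\{f,g\}$, (2.2) yields $r_4=\varepsilon^5f/\det B$. ∎

We have not optimized the constants. Theorem 3.1 also applies when the singular values decay faster than every power, but we do not claim that it is optimal there.

## 4. ON IMPLEMENTATION

As in [3], only the pairs $(u_i,c_i)$ need to be stored. Since $c_i^*E_i=c_i^*E$, we have

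$$H_k=H_0+\sum_{i<k}u_ic_i^*E.$$

Given a pair $(w,a)$ with $a=Aw$, form $H_0a$, then $Ea=a-AH_0a$ and $\gamma_i=c_i^*Ea$, and map

$$(w,a)\longmapsto\Big(w-H_0a-\sum_i\gamma_iu_i,\ \ Ea-\sum_i\gamma_ic_i\Big). \tag{4.1}$$

A step then has three parts.

1° Apply (4.1) to $(w_k,a_k)$, summing over $i<k$. The result is $(z_k,Az_k)$. Stop as in step 2 if it vanishes; otherwise divide by $h_k$ to obtain $(u_k,c_k)$.

2° Put $\xi=r_k-\theta_ka_k$ and $\theta_{k+1}=c_k^*\xi$. Then $r_{k+1}=\xi-\theta_{k+1}c_k$ and $x_{k+1}=x_k+\theta_kw_k+\theta_{k+1}u_k$.

3° Apply (4.1) to $(u_k,c_k)$, summing over $i\le k$. The result is $(w_{k+1},a_{k+1})$.

The cost is two products with $H_0$, two with $A$, $2k+O(1)$ inner products, and four linear combinations of $k+O(1)$ vectors. Up to $O(1)$ vector operations this equals the cost of the variant in [3, Section 3] that uses two products with $A$. No product with $A^*$ occurs. The only division is by $h_k$, and $h_k=0$ means that the solution is at hand. Rounding errors and versions that discard stored vectors are not covered by our analysis.
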